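# No Pass to Spare: The Teacher-Forced Chain Is Worst-Case Optimal for Black-Box Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive unmasking (PUMA) trains a Masked Diffusion Model on the masks that its sampler will meet. Reaching the $T$-th mask of a sequence takes $T$ sequential forward passes, which makes single-epoch training expensive. We prove that, in the worst case, no black-box method can save even one of these passes. We construct random prompt–response distributions, with six symbols and response length $L=2wT$, whose exact posterior singles out $w$ tokens per step with confidence $0.95$ against at most $1/2$. Once $w$ exceeds a constant times $\log L$, an algorithm that knows the clean sequence and makes up to $e^{w/400}$ passes still misplaces $0.8w$ positions for every round it skips. For $w=\Theta(\log L)$ and polynomially many passes, masking a given sequence takes $\Omega(L/\log L)$ rounds, although generating a new one takes $O(\log L)$ passes. We also construct a fine-tuning problem, with a frozen backbone and two untied parameters, that PUMA solves to constant accuracy from $O(1)$ sequences. Every black-box forward process with one round fewer needs $e^{\Omega(L/T)}$ sequences, examples or passes to receive any gradient in the relevant parameter.

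## 1 Introduction

Masked Diffusion Models (MDMs) are usually trained on random masks (Sahoo et al., 2024; Shi et al., 2024) and sampled by revealing their most confident positions first. Kim et al. (2026) remove this mismatch with PUMA. Its *teacher-forced chain* runs the unmasking policy on a training sequence and fills each selected position with the true token.

The chain is sequential. PUMA hides this cost by training on every intermediate state, so each sequence is used many times. Its authors list the resulting inefficiency of single-epoch training as a limitation.

There is reason to hope for a shortcut. The tokens are already known at training time, and only their order is missing. Autoregressive teacher forcing needs one pass. Even sampling, where the tokens are unknown, takes only $\tilde O(\sqrt L)$ rounds of parallel queries to exact posteriors (Anari et al., 2025).

In this work, we show that **no general shortcut exists** for algorithms that use the model as a black box. The results concern a random family of distributions on which the chain reveals $w\ge800\log L$ tokens per step. They allow $e^{w/400}$ sequences, examples and passes.

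- **The chain is exactly optimal (Theorem 1).** Its $T$-th state cannot be found, even approximately, in $T-1$ rounds. This holds for exact posteriors, a constant vocabulary and a constant confidence gap.
- **Data reuse is unavoidable (Corollary 2).** If examples are spread evenly over the stages and each sequence supplies at most $R$ of them, each example costs at least $T/(2R)$ passes on average.
- **One missing round can cost exponentially (Theorem 3).** On a fine-tuning problem with two untied parameters, PUMA with its own confidence policy is exponentially more efficient than every forward process of smaller depth.

## 2 Preliminaries

**Notation.** A sequence consists of a prompt, which is never masked, and a response $x\in\mathcal V^L$. A *state* $z$ is a prompt with a partially masked response. We write $p(z)$ for the probability, given the prompt, that the response agrees with the revealed tokens of $z$. Logarithms are natural, and products of vectors are coordinatewise.

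**MDM training.** A denoiser $f$ is trained on masked copies $z$ of clean sequences $x$. The loss is a weighted sum of $-\log f^i(x^i\mid z)$ over masked positions $i$. A *forward pass* returns $f^i(\cdot\mid z)$ for all masked $i$. The denoiser is *exact* if these are the posteriors $p(x^i=\cdot\mid z)$. If $p(z)=0$, it reports that fact.

**MDM inference.** The *confidence* of position $i$ is $\max_v f^i(v\mid z)$. PUMA's policy $g_{K,\tau}$ selects the $K$ most confident masked positions, together with all those whose confidence exceeds $\tau$. Inference fills them independently from $f$. The teacher-forced chain fills them from $x$, giving states $z_0(x),z_1(x),\dots$, where $z_0$ is fully masked.

**Masking algorithms.** An algorithm with *budget* $N$ receives at most $N$ i.i.d. clean sequences and works in rounds. In each round it submits a batch of arbitrary states and receives their forward passes. At any time it may emit an *example*, meaning a masked copy of one of its sequences. It makes at most $N$ passes and emits at most $N$ examples in total. It may use randomness and unlimited computation, and it knows the family from which the data distribution is drawn.

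The *depth* of an example is the number of earlier rounds in which its prompt was queried. The chain produces $z_m(x)$ at depth $m$. Masks chosen without the model can all be emitted at depth $0$, whatever their schedule and however they depend on $x$.

### 2.1 Prior work on the cost and benefit of aligned masks

The closest result is Proposition 3 of Kim et al. (2026). It separates *oracle* trajectories from random masking at a *fixed rate*; Bu et al. (2026) give a separation of the same type. In that setting, a masking rate drawn uniformly from $[0,1]$ produces the useful mask with probability $1/(L(L+1))$. Theorem 3 needs no oracle trajectory, and it covers all schedules as well as model-guided forward processes.

The related lower bounds concern generation. Anari, Gao and Rubinstein (2024) show that sampling from exact conditional marginals can need $\tilde\Omega(L^{1/3})$ rounds. Chen and Wang (2026) prove an $\tilde\Omega(L)$ query bound for an adversarial approximate denoiser. Wen et al. (2026) show that confidence decoding can need linearly many steps on Markov chains. Their decoding order is left to right, so its prefix masks can be written down without a model. Our bound concerns finding the mask when the tokens are given, and it exceeds the $\tilde O(\sqrt L)$ rounds that always suffice for generation.

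Shlomi et al. (2026) observe empirically that the order is harder to draft than the tokens. Theorem 1 is a worst-case counterpart of that observation.

Our proof reduces masking to pointer chasing (Nisan and Wigderson, 1993). Tracking the pointer with a one-sided divergence is an idea of Yehudayoff (2020). The new ingredient is a distribution whose exact posterior stores the pointer in the mask.

## 3 The Depth of Progressive Unmasking

Section 3.1 gives the construction. Section 3.2 states the lower bound, and Section 3.3 turns it into a separation for learning. Formal statements and proofs are in Appendix A.

### 3.1 The twin distribution

**Challenge.** A chain of pointers is easy to hide in an arbitrary policy. Hiding it in an exact posterior is harder, for two reasons. **(1)** The algorithm holds the clean sequence and can probe any dependence by masking a few tokens. **(2)** Exact probabilities average over all completions, so their low-order digits can carry information about distant steps.

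**Construction.** Fix a width $w$ and a number of blocks $T$. Let $\nu$ be the law on $\{0,\pm1\}$ with $\nu(0)=0.95$ and $\nu(1)=\nu(-1)=0.025$. Let

$$G=\Big\{a\in\{\pm1\}^w:\ \prod_k a_k=1\Big\}.$$

The prompt is uniform on $\{0,1\}^w$. Each prompt has its own *tables*

$$F_j:\{\pm1\}\times\{0,\pm1\}^w\to G,\qquad j=1,\dots,T.$$

All entries are drawn once, independently and uniformly from $G$.

To generate a response, draw a uniform secret $s\in\{\pm1\}$ and independent vectors $u_1,\dots,u_T\sim\nu^{\otimes w}$. Set $u_0=0$. The $L=2wT$ positions are the triples $(j,k,b)\in[T]\times[w]\times\{0,1\}$ in lexicographic order, and

$$x^{j,k,b}=s^b\,\big(F_j(s,u_{j-1})_k,\ u_{j,k}\big)\in\{\pm1\}\times\{0,\pm1\}.\tag{1}$$

We call $j$ the *block* and $(j,k)$ the *pair* of a position. The two coordinates of a token are its *sign* and its *digit*. Revealing both tokens of any pair reveals $s$.

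**The twin.** Set $\bar u_0=0$ and define recursively

$$\sigma_j=F_j(s,u_{j-1})\,F_j(-s,\bar u_{j-1})\in G,\qquad \bar u_j=\sigma_ju_j.\tag{2}$$

The *twin* $\bar x$ is the response generated by $(-s,\bar u)$. By (1),

$$\bar x^{j,k,b}=(-1)^b\,\sigma_{j,k}\,x^{j,k,b}.\tag{3}$$

So $x$ and $\bar x$ agree at exactly one position of each pair. In block $j$ these positions form the set

$$P_j=\{(j,k,b):(-1)^b=\sigma_{j,k}\}.$$

Write $P=P_1\cup\dots\cup P_T$.

> **(The construction in a nutshell).** The model cannot tell $x$ from its twin, and it is confident where the two agree. The chain therefore reveals $P_1,P_2,\dots$ in turn. Finding the mask amounts to generating the twin, which uses none of the table entries that generated $x$.

### 3.2 Optimality of the teacher-forced chain

**Intuition.** By (2), $\sigma_{j-1}$ gives the address of the table entry that determines $\sigma_j$. A forward pass may depend on every entry of every table. However, the probability of a state factorizes over the tables once $s$ is fixed, so each table contributes only $O(w^2)$ bits to the answer. Before the address is known, those bits are unlikely to concern the right entry.

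**Theorem 1 (Informal).** *Let $w\ge800\log L$, and use the exact denoiser of the twin distribution. With high probability, the chain of $g_{K,0.9}$ reveals $P_1,\dots,P_T$ in its first $T$ steps, for every $K\le w$. For any algorithm with budget $e^{w/400}$, with high probability, every example of depth $r$ differs from $z_m(x)$ in more than $0.8w(m-r)$ positions, for all $r<m\le T$.*

Simply stopping the chain after $r$ steps gives distance $w(m-r)$.

The theorem also rules out PUMA's marginal agreement at smaller depth. The policy reads only revealed tokens, so a masked copy of $x$ that inference can visit at step $m$ must equal $z_m(x)$.

**Corollary 2 (Informal).** *On the twin distribution:*

*(a) In the setting of Theorem 1, suppose that aligned examples are spread evenly over stages $0,\dots,T$ and each sequence supplies at most $R$ of them. Then they cost at least $T/(2R)$ passes each on average.*

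*(b) Fix a polynomial budget and a suitable $w=\Theta(\log L)$. For top-1 unmasking with no threshold and leftmost tie-breaking, finding the half-revealed state takes $\Omega(L/\log L)$ rounds. The same distribution can be sampled exactly in $O(\log L)$ passes.*

Part (a) is tight within a factor of two, since one can run the chain and keep $R$ of its states. The case $R=1$ is single-epoch training with one example per sequence.

### 3.3 Sample complexity below full depth

Theorem 1 leaves open whether misaligned masks could be just as useful for learning. We give a problem where they are not.

**Distribution.** Draw further independent uniform signs $\xi$ and $e_{j,k}$. Append the *tag* $\xi^be_{j,k}$ to the token at $(j,k,b)$, giving twelve symbols. We call the original token (1) the *base*. Let $p_0$ be the resulting law, and put

$$\chi=\prod_{j,k}e_{j,k},\qquad p_\theta=(1+\theta s\chi)\,p_0,\qquad |\theta|\le\tfrac12.$$

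The secret is now a noisy parity of latents, as in the example of Kim et al. (2026).

**Model.** The tables form a frozen backbone. There are two trainable scalars in $[-1/2,1/2]$, one for predicting bases and one for predicting tags:

$$f^i_{\theta,\theta'}(\text{base},\text{tag}\mid z)=p_\theta(\text{base}^i\mid z)\;p_{\theta'}(\text{tag}^i\mid z,\text{base}^i).$$

The model is well specified, because $f_{\theta,\theta}$ is the exact denoiser of $p_\theta$. Tags halve the confidences, so we use the policy $g_{1,0.4}$.

**Intuition.** To learn $\theta$, the model must see every $e_{j,k}$ while $s$ is still uncertain. A mask that hides a whole pair hides the parity. Any other mask gives $s$ away, unless it reveals exactly $P$. Of the $2^L$ masks of a sequence, one is useful.

**Theorem 3 (Informal).** *Let $w\ge800\log L$ and $|\theta^\star|=1/2$. For this model and policy, PUMA reaches total variation error $\gamma$ from $O(\gamma^{-2})$ sequences, using its examples of depth $T$. For any algorithm with budget $e^{w/400}$, with high probability, every example of depth at most $T-1$ has zero gradient in $\theta$. Gradient training on such examples from $\theta=0$ leaves the error at $1/4$.*

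Since $w=L/(2T)$, the gap is exponential in $L$ for every fixed $T$. The case $T=1$ covers all masking schedules and loss reweightings, including that of Peng et al. (2025). Larger $T$ shows that each further round strictly increases what a forward process can teach within the budget.

## 4 Discussion

**Discussion on the budget.** The exponential dependence on $w$ is the right one. Reveal only $P_{j-1}$. Then $(s,u_{j-1})$ has two possible values, those of $x$ and of its twin. A sign in block $j$ is therefore certain exactly when its position lies in $P_j$. So one round suffices to recover $P$ with at most $T2^w$ passes: query the fully masked state and, in each block but the last, all $2^w$ choices of one position per pair.

**Discussion on weight tying.** Theorem 3 needs the two scalars to be untied. Random masking at a uniform rate hides one pair and nothing else with probability $1/(L^2-1)$. On such a state the true tag receives probability $(1+\theta's\chi)/2$, so polynomially many examples suffice to learn $\theta'$. Random masking thus teaches the model to infer a latent from the secret, while the confidence sampler needs the opposite direction.

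## 5 Conclusion

**Limitation.** The results are worst-case, their constants are large, and they apply to black-box access with visible prompts. They do not exclude shortcuts on natural data or methods that inspect the backbone's weights. Exact optimality is proved when the chain reveals at least a constant times $\log L$ tokens per step. For top-1 unmasking without a threshold, a logarithmic gap remains. Theorem 3 concerns the signal in the denoising loss; an estimator designed for this family could read $s\chi$ from clean sequences.

**Broader Perspective.** Autoregressive teacher forcing is parallel because the data determine the contexts. Under confidence-based unmasking, the contexts also depend on the other sequences that the model considers plausible. Any general method for shortening PUMA's chain must therefore assume something about those alternatives. Exact posteriors and large confidence gaps are not enough.

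## A Theory

Throughout, $w\ge300$, $T\ge1$, $L=2wT$, and

$$\varepsilon=N^2L^4e^{-w/50}.$$

If $w\ge800\log L$ and $N\le e^{w/400}$, then $\varepsilon\le e^{-w/100}$. In this appendix, $z_m(x)$ denotes the copy of $x$ that reveals $P_1\cup\dots\cup P_m$. We prove that this is the $m$-th state of the chain.

### A.1 Proof of Theorem 1

We first identify the responses that are consistent with a state.

**Lemma 4 (Twins).** *Let $x$ have latents $(s,u)$. Let $S$ be a subset of blocks $1,\dots,r$ that meets every pair in those blocks. Latents $(s',u')$ produce the same tokens as $x$ on $S$ if and only if either*

- *$(s',u'_{\le r})=(s,u_{\le r})$, or*
- *$S=P_1\cup\dots\cup P_r$ and $(s',u'_{\le r})=(-s,\bar u_{\le r})$.*

*Proof.* Sufficiency follows from (1) and (3). For necessity, if $s'=s$, the revealed digits force $u'_{\le r}=u_{\le r}$.

Let $s'=-s$, and suppose that $u'_{j-1}=\bar u_{j-1}$, which holds for $j=1$. Agreement of the signs at $(j,k,b)\in S$ means $(-1)^b\sigma_{j,k}=1$. Since $S$ meets every pair, its part in block $j$ is $P_j$. Agreement of the digits then gives $u'_{j,k}=(-1)^bu_{j,k}=\bar u_{j,k}$. Induction on $j$ completes the proof. ∎

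Next we bound what one pass reveals about a table.

**Lemma 5 (Short messages).** *The forward pass at any state $z$ is determined by $z$ and $T$ messages. The $j$-th message depends only on $z$ and the table $F_j$ of its prompt. It takes at most $e^B$ values, where $B=200w^2$.*

*Proof.* Fix a value $s'$ of the secret. The vector $u_{j-1}$ affects only the digits of block $j-1$ and the signs of block $j$. Let $W_j(s',z)$ be the probability, over $u_{j-1}$, that these agree with $z$ wherever they are revealed. Treat blocks $0$ and $T+1$ as empty. By independence,

$$p(z,\,s=s')=\frac12\prod_{j=1}^{T+1}W_j(s',z).\tag{4}$$

For $j\le T$, the only table in $W_j$ is $F_j$. The factor $W_{T+1}$ involves no table.

A forward pass is determined by (4) at $z$ and at its one-token extensions. Only extensions in blocks $j-1$ and $j$ affect $W_j$, and there are at most $24w$ of them. The $j$-th message lists the resulting values of $W_j$ for both secrets, which is at most $50w$ numbers. Each is a multiple of $40^{-w}$ in $[0,1]$, so it has at most $e^{4w}$ possible values. ∎

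**Notation.** Fix an algorithm with budget $N$, and condition on its sequences having distinct prompts. Fix one sequence $x$, with latents $(s,u)$. Let $H_j=F_j(-s,\cdot)$ be the unused halves of its tables.

Let $\omega$ collect everything else: all prompts and latents, the halves $F_j(s,\cdot)$, the tables of all other prompts, and the algorithm's coins. The clean sequences are functions of $\omega$. Given $\omega$, the entries of $H_1,\dots,H_T$ are independent with the uniform law $\lambda$ on $G$.

We count only the rounds that query the prompt of $x$. Let $\Pi_r$ consist of the messages for this prompt in the first $r$ such rounds, or in all of them if there are fewer. Then $(\omega,\Pi_r)$ determines the queries of the next such round and all examples of $x$ of depth at most $r$. Define

$$V_r=(\omega,\Pi_r,\sigma_1,\dots,\sigma_r).$$

**Lemma 6 (One block per round).** *Let $A\subseteq G$ be determined by $V_{j-1}$, with $\lambda(A)\le\alpha$ always. Then*

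$$\mathbb P(\sigma_j\in A)\le2\alpha+4NT^3B\,e^{-w/40}.$$

*Proof.* **Step 1: the tables stay independent.** Fix a value of $V_r$. This fixes the queries of the first $r$ rounds, and each message then constrains a single table. It also fixes the addresses $\bar u_0,\dots,\bar u_{r-1}$, so by (2) the value of $\sigma_i$ constrains only $H_i$. Conversely, by induction on rounds and on blocks, any tables that meet these constraints produce this value of $V_r$.

Hence $H_1,\dots,H_T$ are independent given $V_r$. For $j>r$, the table $H_j$ is uniform among those that produce its own messages. This is also its law given $(\omega,\Pi_r)$.

**Step 2: a one-sided distance.** For a law $\mu$ on $G$, let

$$D(\mu)=\sum_{a\in G}\Big(\sqrt{\mu(a)}-\sqrt{\lambda(a)}\Big)_+^2.$$

This lies in $[0,1]$ and is invariant under translations of $G$. It is at most $\sum_a(\sqrt{\mu(a)}-\sqrt{\lambda(a)})^2\le\mathrm{KL}(\mu\|\lambda)$. Since $\sqrt\mu\le\sqrt\lambda+(\sqrt\mu-\sqrt\lambda)_+$, the triangle inequality gives, for every $\varphi:G\to[0,1]$,

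$$\sqrt{\mathbb E_\mu\varphi}\le\sqrt{\mathbb E_\lambda\varphi}+\sqrt{D(\mu)}.\tag{5}$$

Let $\mu_j$ be the law of $\sigma_j$ given $V_{j-1}$, and set $d_j=\sqrt{\mathbb E\,D(\mu_j)}$. The entry $H_1(0)$ is uniform given $\omega$, so $d_1=0$.

**Step 3: the recursion.** Let $j\ge2$, and let $\rho_v$ be the law of $H_j(v)$ given $(\omega,\Pi_{j-1})$. Define the random function

$$\varphi(a)=D(\rho_{a\,u_{j-1}}).$$

By Step 1 and (2), $\mu_j$ is a translate of $\rho_{\sigma_{j-1}u_{j-1}}$. Hence $d_j^2=\mathbb E\,\varphi(\sigma_{j-1})$.

The queries of the first $j-1$ rounds are determined by $V_{j-2}$. The laws $\rho_v$ depend only on $\omega$, those queries and the messages of table $j$. Thus $\varphi$ is a function of $(V_{j-2},H_j)$.

Given $V_{j-2}$, the vector $\sigma_{j-1}$ is a function of $H_{j-1}$. By Step 1 it is conditionally independent of $\varphi$. Therefore $d_j^2=\mathbb E\big[\mathbb E_{\mu_{j-1}}\varphi\big]$. Applying (5) and then Minkowski's inequality gives

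$$d_j\le d_{j-1}+\sqrt{\mathbb E\big[\mathbb E_\lambda\varphi\big]}.\tag{6}$$

**Step 4: a uniform address carries little information.** Fix $\omega$. The transcript contains at most $NT$ messages, so it has at most $e^{NTB}$ possible values. The entries of $H_j$ are independent, so

$$\sum_v\mathbb E\big[D(\rho_v)\mid\omega\big]\le\sum_vI\big(H_j(v);\Pi_{j-1}\big)\le I(H_j;\Pi_{j-1})\le NTB.$$

Here the mutual informations are computed at the fixed $\omega$.

Let $\ell$ be the number of nonzero coordinates of $u_{j-1}$. For $a\sim\lambda$, the address $a\,u_{j-1}$ takes each value with probability at most $2^{1-\ell}$. Also $\mathbb E\,2^{-\ell}=(39/40)^w\le e^{-w/40}$. Consequently,

$$\mathbb E\big[\mathbb E_\lambda\varphi\big]\le2NTB\,e^{-w/40}.$$

Summing (6) gives $d_j^2\le2NT^3B\,e^{-w/40}$. Finally, (5) applied to $\mu_j$ and the indicator of $A$ gives $\mathbb P(\sigma_j\in A)\le2\alpha+2d_j^2$. ∎

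**Theorem 1 (Formal).** *Let $p$ be the twin distribution, with its exact denoiser.*

*(i) With probability at least $1-Le^{-w}$ over the tables, the following holds for every $x$ in the support and every $r<T$. At $z_r(x)$, the positions of $P_{r+1}$ have confidence $0.95$, and all other masked positions have confidence at most $1/2$. On this event, $z_0(x),\dots,z_T(x)$ are the first states of the chain of $g_{K,\tau}$, for all $K\le w$ and $\tau\in[1/2,0.95)$. For $K=1$, inference samples $p$ exactly in $T+2$ steps.*

*(ii) Fix an algorithm with budget $N$. With probability at least $1-\varepsilon$ over the tables, the data and the algorithm, the event in (i) holds, the sequences have distinct prompts, and every example $z$ of a sequence $x$ at depth $r$ satisfies*

$$d_{\mathrm{Hamming}}\big(z,z_m(x)\big)>0.8\,w\,(m-r)\qquad\text{for all }r<m\le T.$$

*Proof of (i).* Call the tables *balanced* if

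$$\big|\mathbb E_{s,u}\big[s^bF_j(s,u_{j-1})_k\big]\big|\le0.05$$

for every prompt and every position with $j\ge2$. Each expectation is a weighted sum of independent uniform signs. The squared weights sum to at most the largest weight, $0.95^w/2$. By Hoeffding's inequality, each condition fails with probability at most

$$2\exp\big(-0.95^{-w}/400\big)\le2e^{-2w}\qquad(w\ge300).$$

A union bound over at most $2^wL$ conditions shows that the tables are balanced with probability at least $1-Le^{-w}$.

Assume balance, and condition on $z_r(x)$. By Lemma 4, the secret and the first $r$ vectors take one of two values, those of $x$ or of its twin. The two are equally likely because $\nu$ is symmetric. The later vectors keep their prior law. There are three kinds of masked position.

- **In $P_{r+1}$.** By (3), the sign is the same in both cases. The digits are i.i.d. with law $\nu$, independently of the secret. These tokens are therefore independent, and each has confidence $0.95$.
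- **Elsewhere in blocks $1,\dots,r+1$.** By (3), the sign differs between the two cases. The confidence is at most $1/2$.
- **In a block $j\ge r+2$.** The sign has its prior law, and the digit is independent of it with law $\nu$. The confidence is at most $0.525\cdot0.95<1/2$.

So the policy selects $P_{r+1}$, and filling it independently is exact. At $z_T(x)$, every masked token has confidence $1/2$. For $K=1$ one of them is revealed. It determines the response, and the next step reveals the rest.

*Proof of (ii).* Two prompts coincide with probability at most $N^22^{-w}$. Condition on distinct prompts, and fix a sequence $x$ and a block $j$.

Let $S$ be a fixed subset of block $j$. If $\sigma_j$ were uniform on $\{\pm1\}^w$, then $|S\triangle P_j|$ would be a sum of $w$ independent variables in $[0,2]$, each with mean $1$. By Hoeffding's inequality, it would be at most $0.8w$ with probability at most $e^{-w/50}$. Under $\lambda$, this probability at most doubles.

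Let $A$ be the set of values of $\sigma_j$ for which some example of $x$ of depth at most $j-1$ has, in block $j$, a revealed set within distance $0.8w$ of $P_j$. Then $A$ is determined by $V_{j-1}$, and $\lambda(A)\le2Ne^{-w/50}$.

Apply Lemma 6, and take a union bound over sequences and blocks. Including unbalanced tables and repeated prompts, the failure probability is at most

$$NT\big(4Ne^{-w/50}+800NT^3w^2e^{-w/40}\big)+Le^{-w}+N^22^{-w}\le806\,N^2T^4w^2e^{-w/50}\le\varepsilon.$$

Outside this event, an example of depth $r$ differs from $z_m(x)$ in more than $0.8w$ positions in each of the blocks $r+1,\dots,m$. ∎

### A.2 Proof of Corollary 2

**Corollary 2 (Formal).**

*(a) Work on the event of Theorem 1(ii). Suppose the algorithm emits $M$ examples, at most $R$ per sequence. Suppose each has a stage $m\in\{0,\dots,T\}$ and lies within distance $0.8w$ of $z_m(x)$. If the mean stage is at least $T/2$, the algorithm makes at least $MT/(2R)$ passes.*

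*(b) Fix $a>0$ and $C>50(2a+4)$, and let $w=\lceil C\log T\rceil$ with $T\to\infty$. Consider top-1 unmasking with no threshold and leftmost tie-breaking. An algorithm with budget $L^a$ emits the half-revealed state of this chain at depth less than $T=\Theta(L/\log L)$ with probability $o(1)$. A fixed unmasking schedule samples $p$ exactly in at most $4w+2$ passes.*

*Proof of (a).* By Theorem 1(ii), an example of stage $m$ has depth at least $m$. So the number of passes on a sequence's prompt is at least the largest stage of its examples. This is at least $1/R$ times the sum of their stages. The prompts are distinct, so these counts add over sequences.

*Proof of (b).* Consider a state that reveals $P_1,\dots,P_r$ and a proper subset of $P_{r+1}$. By the proof of Theorem 1(i), the revealed tokens of $P_{r+1}$ are independent of the secret and of the remaining tokens of $P_{r+1}$. So the remaining ones still have confidence $0.95$, and the other masked positions in blocks up to $r+1$ still have confidence at most $1/2$.

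A position in a later block has a digit with law $\nu$, so its confidence is at most $0.95$. Leftmost tie-breaking therefore selects a position of $P_{r+1}$. The half-revealed state is thus $z_T(x)$. Theorem 1(ii) applies with $\varepsilon\le L^{2a+4}T^{-C/50}=o(1)$.

To sample, first reveal the first pair in two passes, which determines $s$. Given $s$, each revealed sign or digit constrains a single $u_j$. So the vectors $u_j$ remain independent at every later state.

Block $j$ is a function of $(u_{j-1},u_j)$, so the odd blocks are independent. Fill them in parallel, one position per block per pass, in $2w$ passes. Now $u_j$ is known for odd $j$. The even blocks are then independent and take $2w$ further passes. ∎

In (b), the tables have polynomial size, and (4) evaluates the exact denoiser in polynomial time.

### A.3 Proof of Theorem 3

**Lemma 7 (One useful mask).** *Let $z$ be a masked copy of a tagged sequence $x$, with revealed set $S$. If $S\ne P$, then $f_{\theta,\theta'}(\cdot\mid z)$ does not depend on $\theta$. If $S=P$, then $z$ determines $\chi$, and $p_\theta(\cdot\mid z)$ gives the true base at each masked position probability $(1+\theta s\chi)/2$.*

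*Proof.* Suppose $S$ misses a pair $(j,k)$. Under $p_0$, the sign $e_{j,k}$ is then uniform given $z$ and all the other latents. Averaging over it removes the factor $1+\theta s\chi$. So the posterior of the bases does not depend on $\theta$.

Suppose $S$ meets every pair and $S\ne P$. By Lemma 4, $z$ determines all the bases, so their posterior again does not depend on $\theta$.

Finally, let $S=P$. Each $\sigma_j$ lies in $G$, so $P$ contains an even number of positions with $b=1$. The product of the visible tags is therefore $\chi$. By Lemma 4, the bases are those of $x$ or of its twin, and the two are equally likely under $p_0$. They have opposite secrets and differ at every masked position. Reweighting by $1+\theta s\chi$ gives the claim. ∎

**Theorem 3 (Formal).** *Let the data have law $p_{\theta^\star}$ with $|\theta^\star|\le1/2$, and use the policy $g_{1,0.4}$.*

*(i) Suppose the tables are balanced, which has probability at least $1-Le^{-w}$. Inference with $f_{\theta,\theta'}$ has output law $p_\theta$, and $\mathrm{TV}(p_\theta,p_{\theta^\star})=|\theta-\theta^\star|/2$. PUMA's chain takes $T+2$ passes, whatever parameter values are used along it. Let $(\hat\theta,\hat\theta')$ minimize the empirical loss on $n$ complete chains, with positive weights depending only on the stage. Then, for every $\gamma>0$,*

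$$\mathbb P\big(\mathrm{TV}(p_{\hat\theta},p_{\theta^\star})>\gamma\big)\le2e^{-2n\gamma^2}.$$

*(ii) Fix an algorithm with budget $N$, whose passes may return $f_{\theta,\theta'}(\cdot\mid z)$ as a function of both scalars. With probability at least $1-\varepsilon$, the model's output on every example of depth at most $T-1$ is constant in $\theta$. On this event, any differentiable loss of those outputs has zero gradient in $\theta$.*

*Proof of (i).* Let $r<T$. The state $z_r$ and each of its one-token extensions miss some pair. Their probabilities do not depend on the parameter, so the model at $z_r$ is the posterior of $p_0$.

At most one tag per pair is visible. Under $p_0$, the visible tags are therefore independent of $\xi$, and each masked tag is uniform and independent of the bases. So the confidences of Theorem 1(i) are halved, to $0.475$ on $P_{r+1}$ and at most $0.25$ elsewhere. The policy selects $P_{r+1}$, whose tokens are conditionally independent.

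Inference thus reaches each possible state $z_T$ with probability $p_0(z_T)$. This equals $p_\theta(z_T)$, because $z_T$ determines $\chi$ and leaves $s$ uniform under $p_0$.

At $z_T$, the sign $\xi$ is uniform and independent of $s$ for every parameter value. So the model equals the posterior of $p_\theta$. By Lemma 7, every confidence is $(1+|\theta|)/4\le3/8$, and exactly one token is revealed. It determines $s$ and $\xi$, hence the whole response, which the next step reveals. The output law is $p_\theta$, and the teacher-forced chain takes the same $T+2$ steps. The formula for total variation follows from $|s\chi|=1$.

By Lemma 7, $\theta$ enters the empirical loss only through the states $z_T$. Up to terms free of $\theta$, the loss is a positive multiple of

$$-\sum_{i=1}^n\log(1+\theta s_i\chi_i).$$

Its minimizer is the sample mean of the signs $s_i\chi_i$, clipped to $[-1/2,1/2]$. These signs are i.i.d. with mean $\theta^\star$. Hoeffding's inequality gives $\mathbb P(|\hat\theta-\theta^\star|>2\gamma)\le2e^{-2n\gamma^2}$.

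*Proof of (ii).* Let $z$ be any tagged state, and let $y$ be the state obtained by deleting its tags. Then

$$p_\theta(z)=\sum_{s'=\pm1}p(y,\,s=s')\;\mathbb E_{\xi,e}\big[(1+\theta s'\chi)\,\mathbf 1\{\text{the tags agree with }z\}\big].$$

The expectation involves no table. Hence $z$ and the messages of Lemma 5 at $y$ determine $f_{\theta,\theta'}(\cdot\mid z)$ for all parameter values at once.

Under $p_{\theta^\star}$, the latents are independent of the tables, and $(s,u)$ has its original law. Include the tag latents in $\omega$. Lemma 6 and the proof of Theorem 1(ii) then apply unchanged. With probability at least $1-\varepsilon$, no example of depth at most $T-1$ has revealed set $P$. Lemma 7 completes the proof. ∎

In particular, gradient training on such examples from $\theta=0$ stays at $\theta=0$. The event in (ii) can be taken to include balance, so by (i) the sampler has total variation error $1/4$ when $|\theta^\star|=1/2$.
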